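# Sharp Context-Length Limits for LayerNorm-Induced Recency Bias in Parameter-Free Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

LayerNorm and causal self-attention can make a Transformer decoder score recent keys above earlier ones. Existing derivations of this recency bias discard the fluctuations of the token embeddings, so they do not say how many keys a model of hidden size $d$ actually puts in order. We study this question for single-head decoders with Gaussian embeddings and no learned weights, feed-forward blocks or residual connections. At the second layer, no choice of embedding anisotropy or nonnegative logit scale preserves the order beyond $(\frac12+o(1))\,d/\ln d$ tokens, and this constant is attained. At any fixed layer $\ell\ge3$, with anisotropy bounded away from zero and uniform attention in the earlier layers, the threshold length $n$ satisfies $\ln n=(2\ell-4)^{(1/2+o(1))d}$. The same threshold holds for the usual logit scale in the limit of strong anisotropy. In these settings, one more layer raises the limit from sublinear to doubly exponential in $d$.

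## 1 Introduction

Transformer decoders acquire positional information even without positional encodings (Haviv et al., 2022; Chi et al., 2023). One form of it is an ordering of similarities: the closer a key is to the query, the higher its score. Zuo et al. (2025) observed this pattern on sequences of a few dozen tokens. Kim et al. (2025) attributed it to LayerNorm, deriving monotone second-layer scores in a parameter-free decoder after replacing inner products between tokens by their typical values.

How long a sequence can be ordered in this way is less clear. Dawes et al. (2026) raise the question of length and show that the mean similarity profile after one uniform layer flattens at late positions. A study of start tokens (arXiv:2612.41896) finds that a related first-layer signal has signal-to-noise ratio $\sqrt{d/i}$ at position $i$. Analyses of deeper stacks mainly concern the influence of each position on the output (Wu et al., 2025; Chowdhury, 2026; Herasimchyk et al., 2026). These works do not determine when the scores of a random input are all in order.

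We find sharp thresholds for this event in the residual-free Gaussian model of Kim et al. (2025), with an adjustable logit scale. Their second-layer conclusion cannot be extended past $(\frac12+o(1))\,d/\ln d$ tokens by any choice of anisotropy or nonnegative scale, and strong anisotropy attains this length. We then show that the obstruction disappears at the next layer. With anisotropic embeddings and two uniform-attention layers, the third layer orders up to $\exp(2^{(1/2+o(1))d})$ tokens, and no more. We obtain the corresponding exponent at every fixed depth.

## 2 Theoretical Analysis

### 2.1 Preliminaries

As in Kim et al. (2025), the embeddings with anisotropy $\alpha\in[0,1)$ are
$$x_i=\epsilon_i+\sqrt{\tfrac{\alpha}{1-\alpha}}\;v,$$
where $v,\epsilon_1,\epsilon_2,\dots$ are independent $\mathcal N(0,I_d/d)$ vectors.

Let $N(x)=x/\|x\|$. We take LayerNorm to be $\sqrt d\,N(x)$. Subtracting the coordinate mean would only confine the same model to a subspace of dimension $d-1$. The normalized input to layer $l$ is given by
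$$u_i^{(1)}=N(x_i),\qquad u_i^{(l+1)}=N\Big(\sum_{k\le i}e^{\beta\langle u_i^{(l)},u_k^{(l)}\rangle}\,u_k^{(l)}\Big).$$
The scores of the layer $\ell$ under inspection are
$$S^{(\ell)}_{ij}=\sqrt d\,\langle u_i^{(\ell)},u_j^{(\ell)}\rangle .$$
Here $\beta\ge0$ is the logit scale of the earlier layers. The model of Kim et al. has $\beta=\sqrt d$. The choice $\beta=0$ gives uniform attention, a common idealization of small query and key weights (Chi et al., 2023).

**Definition 1** (Kim et al., 2025). Layer $\ell$ has *recency bias* on $n$ tokens if $S^{(\ell)}_{ij}>S^{(\ell)}_{ik}$ whenever $1\le k<j\le i\le n$.

We write $R_\ell(n,d,\alpha,\beta)$ for the probability of this event. It is nonincreasing in $n$. Under strong anisotropy, the logit scale ceases to matter.

**Lemma 1.** *For fixed $n$, $d\ge2$, $\ell$ and $\beta$, the limit $R^*_\ell(n,d)=\lim_{\alpha\to1}R_\ell(n,d,\alpha,\beta)$ exists and does not depend on $\beta$.*

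The proof is in Appendix A.1.

### 2.2 The Second Layer

**Theorem 1.**

*(a) Fix $\kappa>1/2$. If $d\to\infty$ and $n\ge\kappa d/\ln d$, then*
$$\sup_{0\le\alpha<1,\ \beta\ge0}R_2(n,d,\alpha,\beta)\to0 .$$

*(b) For all $n$ and all $d\ge2$,*
$$R_2^*(n,d)\ge1-n(1+1/n)^{-(d-1)/2}.$$
*This bound tends to $1$ if $d\to\infty$ and $n\le d/(2\ln d)$.*

We outline the argument here and give the full proof in Appendix A.2.

*Proof Sketch.* Under strong anisotropy, the second layer compares distances between running means. Increments of running means are uncorrelated, so in high dimension they meet at nearly right angles, as for the random walks of Kabluchko and Marynych (2022). A key's advantage over its predecessor is then only quadratic in the step, while the noise is linear in it. Near position $n/2$, an adjacent pair is reversed with probability about $e^{-d/(2n)}$, and there are nearly $n$ chances for this to happen.

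For other $\alpha$ and $\beta$, we distinguish three ranges of the weight a token gives itself. For a small weight, an expansion of the softmax exhibits the same reversal. For an intermediate weight, the keys trace a path too long for its diameter. For a large weight, the layer leaves the random input order unchanged. ∎

The last range includes the usual scale at every fixed anisotropy.

**Proposition 1.** *Let $\beta=\sqrt d$, and fix $\alpha<1$, $\ell\ge2$ and $i>j>k$. With or without residual connections, $\Pr(S^{(\ell)}_{ij}>S^{(\ell)}_{ik})\to1/2$ as $d\to\infty$.*

This is also proved in Appendix A.2. Thus the monotonicity found by Kim et al. is a property of their approximate scores. At fixed $\alpha$, it does not hold with high probability for the actual scores.

### 2.3 Later Layers

**Theorem 2.** *Fix $\ell\ge3$, $\alpha_0\in(0,1)$ and $\varepsilon\in(0,1/2)$. As $d\to\infty$, uniformly in $\alpha\in[\alpha_0,1)$,*
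$$R_\ell(n,d,\alpha,0)\to\begin{cases}1&\text{if }\ \ln n\le(2\ell-4)^{(1/2-\varepsilon)d},\\[2pt]0&\text{if }\ \ln n\ge(2\ell-4)^{(1/2+\varepsilon)d}.\end{cases}$$
*The same limits hold for $R_\ell^*(n,d)$.*

By Lemma 1, the last assertion applies to the model with $\beta=\sqrt d$ once $\alpha$ is close enough to $1$, depending on $n$ and $d$. The full proof is in Appendix A.3.

*Proof Sketch.* A second averaging makes the path of the keys smooth, and its tangent points toward all later keys. In each coordinate, the tangent has correlation at least
$$\rho_*=\sqrt{1-1/(2\ell-4)}$$
with the displacement to any later value vector. The bound is approached by very distant positions. A sum of $d$ products with this correlation is negative with probability about $(1-\rho_*^2)^{d/2}$. The path is asymptotically scale invariant, so $n$ tokens provide about $\ln n$ independent chances of a reversal. Balancing these two quantities gives the threshold. ∎

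## 3 Comparison with Reported Simulations

Kim et al. (2025) measure the fraction of correctly ordered key pairs at the second layer. At $\alpha=0.5$, it falls from $0.6382$ at $d=16$ to $0.5544$ at $d=64$. At $\alpha=0$, it falls from $0.5015$ to $0.5000$. Both trends agree with Proposition 1.

Their simulations use ten tokens, so they do not probe the dependence on length. For $d=4096$, Theorem 1(b) gives $R_2^*(200,4096)>0.99$, while the leading term of the second-layer limit is about $246$ tokens.

## 4 Conclusion

We determined the longest context that the second layer of a parameter-free, residual-free decoder can order on Gaussian inputs, over all anisotropies and nonnegative logit scales. We also found the threshold at every later fixed layer, for anisotropic inputs and uniform attention. Expressed as hidden sizes, the thresholds are $d\sim2n\ln n$ at the second layer and $d\sim2\log_2\ln n$ at the third. The difference comes from the fluctuations of the scores and cannot be seen from the monotonicity of their typical values.

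## Limitations

The two theorems do not cover learned weights, multiple heads, feed-forward blocks or residual connections. For $\beta>0$, Theorem 2 takes $\alpha\to1$ first and gives no rate for this limit. Our results concern the order of the scores in exact arithmetic. The gaps between late keys shrink with position, so a correct order need not mean much attention on recent tokens. We report no new experiments.

## A Proofs

We condition on $v$ and write
$$x_k=\lambda\hat v+\epsilon_k,\qquad \hat v=N(v),\qquad \Lambda=\sqrt{1+\lambda^2}.$$
A superscript $\perp$ denotes projection onto $\hat v^\perp$. To prove uniform statements, we let $\lambda$ and $\beta$ depend arbitrarily on $d$ and pass to subsequences when convenient. "W.h.p." means with probability tending to one. Other notation is local to each subsection.

We use the following standard facts.

**(F1)** For $n\le d$, the singular values of a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries lie within $\sqrt{n/d}+t$ of $1$, with probability at least $1-2e^{-dt^2/2}$ (Davidson and Szarek, 2001).

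**(F2)** Let $\theta$ be uniform on the unit sphere of a subspace $U\subseteq\mathbb R^d$ of dimension at least $3$, and let $P_Ug\neq0$. For every real $a$,
$$\Pr\big(|a+\langle\theta,g\rangle|\le\eta\|P_Ug\|/\sqrt d\big)\le\eta.$$
Indeed, each coordinate of $\theta$ has density at most $\sqrt{d/(2\pi)}$.

**(F3)** (Hájek–Rényi.) Partial sums $Z_j$ of i.i.d. centered variables of variance $\sigma^2$ satisfy $\Pr(\exists j:|Z_j|>\frac12j^{2/3})\le4\sigma^2\sum_jj^{-4/3}$.

**(F4)** (Borell–TIS; Adler and Taylor, 2007.) A continuous centered Gaussian process $X$ on a compact metric space, with variances at most $\sigma^2$, satisfies $\mathbb E\exp(c\sup X^2)<\infty$ for $c<1/(2\sigma^2)$.

**(F5)** If $X,V$ are jointly Gaussian and standard, with correlation $\rho$, then
$$\mathbb Ee^{-\theta XV}=\big[(1+\theta(1+\rho))(1-\theta(1-\rho))\big]^{-1/2}$$
whenever both factors are positive. For $0<\rho<1$, the minimum is $\sqrt{1-\rho^2}$, attained at $\theta=\rho/(1-\rho^2)$. The rate function of $XV$ is then finite and continuous. By Cramér's theorem (Dembo and Zeitouni, 1998), for each $c<\sqrt{1-\rho^2}$ there is $\eta>0$ such that, for large $D$, the mean of $D$ independent copies of $XV$ is below $-\eta$ with probability at least $c^D$.

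### A.1 Proof of Lemma 1

Fix the $\epsilon_k$ and let $\lambda\to\infty$. Then $u_j^{(1)}=\hat v+\epsilon_j^\perp/\lambda+O(\lambda^{-2})$.

Suppose that $u_j^{(l)}=\hat v+z_j/\lambda+O(\lambda^{-2})$ with $z_j\perp\hat v$. All inner products are $1-O(\lambda^{-2})$, so the attention weights in row $j$ are $1/j+O(\lambda^{-2})$. The next layer therefore has the same form, with $z_j$ replaced by $\frac1j\sum_{k\le j}z_k$.

Let $(z_j)$ be the result of taking running means of $(\epsilon_j^\perp)$ a total of $\ell-1$ times. This sequence has a density, so ties between its distances have probability zero. By dominated convergence,
$$R_\ell^*(n,d)=\Pr\big(\|z_i-z_j\|<\|z_i-z_k\|\text{ for all }k<j\le i\le n\big).\tag{1}$$
The right side does not involve $\beta$. ∎

### A.2 Proof of Theorem 1 and Proposition 1

#### Part (b)

Rescale (1) so that $z_j$ is the running mean of standard Gaussian vectors in $\mathbb R^{d-1}$. Since $\operatorname{Cov}(z_i,z_j)=I/\max(i,j)$, the increments $f_j=z_j-z_{j-1}$ are independent, and $\chi_j=j(j-1)\|f_j\|^2$ is chi-squared with $d-1$ degrees of freedom. We have
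$$\|z_i-z_{j-1}\|^2-\|z_i-z_j\|^2=\|f_j\|^2+2\langle z_i-z_j,f_j\rangle.\tag{2}$$
This is almost surely positive for $i=j$.

Let $j<n$. Given $f_j$, the sequence $\langle z_i-z_j,N(f_j)\rangle$, $j\le i\le n$, is a Gaussian random walk of total variance $1/j-1/n$. By the exponential maximal inequality, (2) is nonpositive for some $i$ with conditional probability at most
$$\exp\Big(-\frac{\|f_j\|^2}{8(1/j-1/n)}\Big)\le e^{-\chi_j/(2n)},$$
where we used $(j-1)(n-j)\le n^2/4$. The expectation of the right side is $(1+1/n)^{-(d-1)/2}$. A union bound over $j$ proves the inequality. For $n\le d/(2\ln d)$, the failure bound is $O(1/\ln d)$.

#### Setup for part (a)

We may take $n=\lceil\kappa d/\ln d\rceil$. Put
$$\delta=\sqrt{n/d},\qquad b=\beta/\Lambda^2,\qquad w=e^b,$$
$$H_{tk}=\langle\epsilon_t,\epsilon_k\rangle,\qquad y_k=|\langle\hat v,\epsilon_k\rangle|+\big|\|\epsilon_k\|^2-1\big|.$$
Note that $\delta\asymp(\ln d)^{-1/2}$ and $\sqrt{\ln d/d}\asymp n^{-1/2}$. By (F1), Gaussian and chi-squared tail bounds, and Chebyshev's inequality, the following hold w.h.p.

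- **(G1)** The Gram matrix of $\hat v,\epsilon_1,\dots,\epsilon_n$ is within $O(\delta)$ of the identity in operator norm.
- **(G2)** $\max_ky_k=O(n^{-1/2})$ and $\sum_ky_k^2=O(\delta^2)$.
- **(G3)** $\langle\epsilon_k,g\rangle=O(\|g\|n^{-1/2})$ for all pairs $(k,g)$ in any prescribed family of $O(n^2)$ pairs in which $g$ is independent of $\epsilon_k$.

We apply (G3) for all possible values of the indices below, so it remains valid for indices selected afterwards. In particular, $H_{tk}=O(n^{-1/2})$ for $t\ne k$.

Write $u_k=u_k^{(1)}$. We have $\big|\|x_k\|-\Lambda\big|\le2y_k$ and
$$2(1-\langle u_t,u_k\rangle)=\frac{\|\epsilon_t-\epsilon_k\|^2-(\|x_t\|-\|x_k\|)^2}{\|x_t\|\,\|x_k\|}.$$
Set $r_k=\Lambda/\|x_k\|-1+(\|\epsilon_k\|^2-1)/2=O(y_k)$. For $t\ne k$, it follows that
$$\Lambda^2(1-\langle u_t,u_k\rangle)=1+r_t+r_k-H_{tk}+O(y_t^2+y_k^2+H_{tk}^2).\tag{3}$$

Define
$$\omega_{tk}=\frac{\Lambda}{\|x_k\|}e^{\,b(1+r_t)-\beta(1-\langle u_t,u_k\rangle)},\qquad T_t=\sum_{k\le t}\omega_{tk},\qquad z_t=\frac1{T_t}\sum_{k\le t}\omega_{tk}\epsilon_k.$$
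Then $u_t^{(2)}=N(\lambda\hat v+z_t)$ exactly. If $b\le\ln d$, (3) gives
$$\begin{aligned}\omega_{tk}&=1+\rho_k+bH_{tk}+O\big((1+b)^2(y_t^2+y_k^2+H_{tk}^2)\big)\qquad(k<t),\\ \omega_{tt}&=w\big(1+O((1+b)y_t)\big).\end{aligned}\tag{4}$$
Here $\rho_k=\Lambda/\|x_k\|-1-br_k=O((1+b)y_k)$ depends only on $\epsilon_k$.

Along a subsequence, one of the following three cases holds for all $d$.

#### Case 1: $w\ge d^{0.6}$

Consider the first $m$ tokens, with $m$ fixed. By (3), their distances are $(\sqrt2+o(1))/\Lambda$. Each off-diagonal attention weight is therefore at most $e^{-b(1+o(1))}\le d^{-0.55}$, and a layer moves each unit vector by $O(d^{-0.55}/\Lambda)$. A residual connection adds a positive multiple of that same vector before normalization, and preserves the bound. By induction, at any fixed layer,
$$\langle u_i^{(\ell)},u_j^{(\ell)}\rangle=\langle u_i,u_j\rangle+O(d^{-0.55}\Lambda^{-2}).$$

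For $i>j>k$, we have $\|u_i^\perp\|\,\|u_j^\perp-u_k^\perp\|\asymp\Lambda^{-2}$ w.h.p. Applying (F2) to the direction of $u_i^\perp$ gives $|\langle u_i,u_j-u_k\rangle|\ge d^{-0.52}\Lambda^{-2}$ w.h.p. Hence each query orders its earlier keys exactly as in the first layer. By exchangeability, the first-layer order is uniformly random. Thus the probability of recency bias has limit superior at most $1/(m-1)!$ for every $m$.

If $\alpha$ is fixed and $\beta=\sqrt d$, then $b=(1-\alpha+o(1))\sqrt d$ w.h.p., so this case applies. This proves Proposition 1.

#### Case 2: $\ln d\le w\le d^{0.6}$

Recency bias says that the keys form a self-contracted sequence. We compare its length with its diameter, as in the theory of such curves (Daniilidis et al., 2012), but using the randomness of the query.

Let $m=\lfloor n/3\rfloor$, $a_t=u_t^{(2)}$, $D=(w+\sqrt n)/n$ and $\Gamma=\lambda+D$. For $m\le t\le n$, (4) and (G1) give
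$$T_t\asymp n,\qquad \|z_t\|\asymp D,\qquad \|\lambda\hat v+z_t\|\asymp\Gamma.$$
Under recency bias, the following sum telescopes:
$$\sum_{j=m+1}^{2m}|\langle a_n,a_j-a_{j-1}\rangle|=\langle a_n,a_{2m}-a_m\rangle\le\tfrac12\|a_n-a_m\|^2=O(D^2/\Gamma^2).\tag{5}$$

Let $U=\{\hat v,\epsilon_n\}^\perp$. Apply one independent, uniformly random rotation of $U$ to all of $\epsilon_{2m+1},\dots,\epsilon_{n-1}$. This preserves the law of the input, the weights $\omega_{nk}$, and the keys $a_j$ with $j\le2m$. Its only effect on $z_n$ is to rotate the summand
$$\zeta=T_n^{-1}P_U\sum_{2m<k<n}\omega_{nk}\epsilon_k .$$
By (G1), $\|\zeta\|\ge c/\sqrt n$ for a constant $c>0$. The coefficient of $\epsilon_j$ in $a_j-a_{j-1}$ has order $w/(n\Gamma)$, so (G1) also gives $\|P_U(a_j-a_{j-1})\|\ge cw/(n\Gamma)$.

Fix $\eta>0$. By (F2), each $j\in(m,2m]$ satisfies
$$|\langle\lambda\hat v+z_n,a_j-a_{j-1}\rangle|\ge\frac{c^2\eta w}{n^{3/2}\sqrt d\,\Gamma}$$
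after the rotation, with conditional probability at least $1-\eta$. By Markov's inequality, at least half of these indices do so with probability at least $1-2\eta$. The rotated input also satisfies (G1)–(G3) w.h.p. Its sum in (5) is then at least a constant times $\eta w/(\sqrt{nd}\,\Gamma^2)$. This contradicts (5), because
$$D^2\sqrt{nd}/w\le2(w/n+1/w)/\delta\to0.$$
The probability of recency bias is therefore at most $2\eta+o(1)$, for every $\eta$.

#### Case 3: $1\le w\le\ln d$

In this case $(1+b)^2\delta\to0$.

*Choosing two keys.* Pick $\frac12<\kappa_1<\kappa_2$ and $\theta$ such that $(\kappa_1^2+\kappa_2^2)/\kappa<\theta<1$. Take a window of $\lceil d^\theta\rceil$ disjoint adjacent pairs of positions immediately after $\lfloor n/2\rfloor$. Let $g_-$ and $g_+$ be the sums of the $\epsilon_k$ before and after the window, and condition on the tokens outside it. W.h.p.,
$$\|g_\pm\|^2\sim n/2,\qquad \langle g_-,g_+\rangle=o(n),\qquad \langle g_\pm,\hat v\rangle=O(1).$$

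Put $h=\frac2n(\kappa_1g_--\kappa_2g_+)$. Let $K$ be the symmetric set of vectors $x$ for which
$$\big|\|x\|^2-1\big|,\quad|\langle x,\hat v\rangle|,\quad|\langle x,N(g_-)\rangle|,\quad|\langle x,N(g_+)\rangle|$$
are all at most $4/\sqrt d$. For a window token $\epsilon$, Chebyshev's inequality gives $\Pr(\epsilon\in K)\ge11/16$. By symmetry of $K$,
$$\Pr(\epsilon\in h+K)=e^{-d\|h\|^2/2}\,\mathbb E\big[\mathbf 1_K(\epsilon)\cosh(d\langle h,\epsilon\rangle)\big]\ge d^{-(\kappa_1^2+\kappa_2^2)/\kappa-o(1)}.$$
The pairs are independent, so w.h.p. one of them has $\epsilon_j\in K$ and $\epsilon_{j+1}\in h+K$.

Fix such a pair. Then $y_j,y_{j+1}=O(d^{-1/2})$. Put $P=\sum_{k<j}\epsilon_k$ and $F=\sum_{j+1<k\le n}\epsilon_k$. By (G1) and (G3), the other window tokens contribute $O(\sqrt{d^\theta/n})=o(1)$ to the following inner products, so
$$\langle\epsilon_j,P\rangle\to0,\quad\langle\epsilon_j,F\rangle\to0,\quad\langle\epsilon_{j+1},P\rangle\to\kappa_1,\quad\langle\epsilon_{j+1},F\rangle\to-\kappa_2.\tag{6}$$

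*Expanding the keys and the query.* Let
$$T=\sum_{k<j}(1+\rho_k),\qquad B=\frac1T\sum_{k<j}(1+\rho_k)\epsilon_k.$$
We have $\sum_k\rho_k^2=o(1)$ by (G2), and $\sum_{k\ne t}H_{tk}^2=O(\delta^2)$ by (G1). With errors measured in norm, (4) and (G1) give
$$TB=P+o(1),\qquad T_nz_n=P+F+\epsilon_j+\epsilon_{j+1}+(w-1)\epsilon_n+o(1).\tag{7}$$
Moreover, $T\asymp T_n\asymp n$ and $\|B\|=O(n^{-1/2})$.

For $t\in\{j,j+1\}$, write $z_t=B+Y_t/T_t$, where $Y_t=\sum_{k\le t}\omega_{tk}(\epsilon_k-B)$. Since $\sum_{k<j}(1+\rho_k)(\epsilon_k-B)=0$, (4) yields
$$Y_j=w(\epsilon_j-B)+E_j,\qquad Y_{j+1}=w(\epsilon_{j+1}-B)+(\epsilon_j-B)+E_{j+1},$$
where
$$E_t=b\sum_{k<j}H_{tk}(\epsilon_k-B)+\sum_{k\le t}\eta_{tk}(\epsilon_k-B)$$
and
$$\sum_k|\eta_{tk}|=O\big((1+b)^2\delta^2+w(1+b)n^{-1/2}\big)=o(1).$$
As $\sum_{k<j}H_{tk}=\langle\epsilon_t,P\rangle=O(1)$, we obtain $\|E_t\|=O(b\delta)+o(1)=o(1)$ and $T_t=T+O(w)$.

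We also claim that $\langle E_t,g\rangle=o(1)$ for $g\in\{P,F,\sqrt n\,\hat v\}$. Let $\chi=1$ if $g=P$, and $\chi=0$ otherwise. The numbers $\langle g,\epsilon_k\rangle-\chi$, $k<j$, are $O(1)$ by (G2) and (G3). Their squares sum to $O(n\delta^2)$ by (G1). By Cauchy–Schwarz,
$$\langle g,B\rangle=\chi+O(\delta).\tag{8}$$
Hence the numbers $\gamma_k=\langle g,\epsilon_k-B\rangle$ are $O(1)$ for $k\le j+1$, and $\sum_{k<j}\gamma_k^2=O(n\delta^2)$. For each fixed $j$, the vector $\sum_{k<j}\gamma_k\epsilon_k$ does not involve $\epsilon_j$ or $\epsilon_{j+1}$. Thus (G3) gives
$$\langle E_t,g\rangle=b\Big\langle\epsilon_t,\sum_{k<j}\gamma_k\epsilon_k\Big\rangle+\sum_{k\le t}\eta_{tk}\gamma_k=O(b\delta)+o(1)=o(1),$$
as claimed.

Together with (6) and (8), these bounds give the following values, each up to $o(w)$.

| | $\langle Y_t,P\rangle$ | $\langle Y_t,F\rangle$ | $\langle Y_t,\epsilon_j+\epsilon_{j+1}\rangle$ | $\langle Y_t,Y_t\rangle$ |
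|---|---|---|---|---|
| $t=j$ | $-w$ | $0$ | $w$ | $w^2$ |
| $t=j+1$ | $(\kappa_1-1)w-1$ | $-\kappa_2w$ | $w+1$ | $w^2+1$ |

They also give $\langle Y_t,\sqrt n\,\hat v\rangle=o(w)$ and $\langle Y_t,\epsilon_n\rangle=o(1)$. Using (7) and $T/T_t=1+O(w/n)$, we conclude that
$$\begin{aligned}T^2(\|z_{j+1}\|^2-\|z_j\|^2)&=2\kappa_1w-1+o(w)>0,\\ TT_n\langle z_n,z_{j+1}-z_j\rangle&=-(\kappa_2-\kappa_1)w+o(w),\\ \Delta:=\langle\hat v,z_{j+1}-z_j\rangle&=o(wn^{-3/2}).\end{aligned}\tag{9}$$

*Normalizing.* Let $Z_t=\lambda\hat v+z_t$ and $\Gamma=\lambda+n^{-1/2}$. By (G1), for $t\in\{j,j+1\}$, both $\|Z_t\|^2$ and $\langle Z_n,Z_t\rangle$ are positive, have order $\Gamma^2$, and equal $\lambda^2+O(\Gamma n^{-1/2})$. By (9) and the mean value theorem, there are numbers $\xi_1,\xi_2$ with the same properties, and a constant $c>0$, such that
$$\ln\frac{S^{(2)}_{n,j+1}}{S^{(2)}_{nj}}=\ln\frac{\langle Z_n,Z_{j+1}\rangle}{\langle Z_n,Z_j\rangle}-\frac12\ln\frac{\|Z_{j+1}\|^2}{\|Z_j\|^2}\le\frac{\lambda\Delta-cw/n^2}{\xi_1}-\frac{\lambda\Delta}{\xi_2}.$$
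The two terms containing $\Delta$ contribute $O(|\Delta|n^{-1/2}\Gamma^{-2})=o(wn^{-2}\Gamma^{-2})$ in total. The right side is therefore negative, so query $n$ prefers key $j$ to key $j+1$. This completes all three cases. ∎

### A.3 Proof of Theorem 2

The assertion about $R_\ell^*$ follows from Lemma 1 and the uniformity in $\alpha$. We therefore take $\beta=0$. Since $\|v\|\to1$ in probability, we may assume that $\lambda$ is bounded below by a positive constant. Put $m=\ell-2\ge1$.

#### Step 1: Coupling with Brownian motion

Write $u_k^{(1)}=c_k\hat v+\xi_k$ with $\xi_k\perp\hat v$, and set
$$\mu=\mathbb Ec_k,\qquad \sigma^2=\mathbb E\|\xi_k\|^2,\qquad \tau=\sigma/\mu.$$
In probability, $c_k-\lambda/\Lambda\to0$ and $\Lambda\|\xi_k\|\to1$. The distance from $\lambda\hat v$ to the line spanned by $x_k$ is $\lambda\|\xi_k\|$, which is at most $\|\epsilon_k\|$. Hence $\Lambda\|\xi_k\|\le1+\|\epsilon_k\|$. It follows that $c_k/\mu$ and $\|\xi_k\|/\sigma$ tend to $1$ in $L^4$, and that $0<\tau\le\tau_0$ for a constant $\tau_0$.

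We use a Skorokhod embedding. Let $W$ be Brownian motion in $\hat v^\perp$, scaled so that $\mathbb E\|W(t)\|^2=t$, and independent of the pairs $(c_k,\|\xi_k\|)$. Set $T_0=0$. Let $T_k$ be the first time after $T_{k-1}$ at which $W$ is at distance $\|\xi_k\|/\sigma$ from $W(T_{k-1})$. By rotational symmetry, we may take
$$\xi_k=\sigma\big(W(T_k)-W(T_{k-1})\big).$$
The exit time of $W$ from the unit ball has mean $1$ and second moment $(d+3)/(d+1)$. So the increments of $T_k$ are i.i.d., with mean $1$ and variance tending to zero. By (F3), w.h.p., for all $j$,
$$|T_j-j|\le\tfrac12j^{2/3},\qquad\Big|\sum_{k\le j}c_k/\mu-j\Big|\le\tfrac12j^{2/3}.\tag{10}$$

The moment bounds $\mathbb E\|W(t)-W(t')\|^p\le C_p|t-t'|^{p/2}$ do not depend on $d$. By Kolmogorov's continuity criterion and scaling, the $0.45$-Hölder seminorm of $W$ on $[0,2^s]$ has mean $O(2^{0.05s})$. Summing over $s\ge0$ with weights $2^{-0.1s}$ gives
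$$\|W(t)-W(t')\|\le K|t-t'|^{0.45}\max(1,t,t')^{0.1},\tag{11}$$
with $\mathbb EK$ bounded independently of $d$.

All pathwise estimates below are made on the event that (10) holds and $K\le K_0$. Their constants may depend on $K_0$, $\ell$ and $\alpha_0$. Probabilities are unconditional, and the excluded event has probability $O(1/K_0)+o(1)$. We let $K_0\to\infty$ at the end.

We have exactly $u_j^{(r+1)}=N(\hat v+\tau z_j^r)$, where
$$z_j^1=\frac{W(T_j)}{\sum_{k\le j}c_k/\mu},\qquad z_j^{r+1}=\frac{\sum_{k\le j}\pi_k^rz_k^r}{\sum_{k\le j}\pi_k^r},\qquad\pi_k^r=(1+\tau^2\|z_k^r\|^2)^{-1/2}.\tag{12}$$
The continuous counterparts are $M_1(t)=W(t)/t$ and $M_{r+1}(t)=\frac1t\int_0^tM_r(s)\,ds$. Equivalently,
$$M_r(t)=\frac1t\int_0^t\frac{\ln^{r-1}(t/x)}{(r-1)!}\,dW(x).\tag{13}$$
This is the classical kernel of iterated averaging, also used by Chowdhury (2026). For every $c>0$, the processes $\sqrt c\,M_r(c\,\cdot)$ have the same joint law as the $M_r$.

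We claim that, for $r\le m+1$ and $t\in[j,j+1]$,
$$\|z_j^r\|+\|M_r(t)\|=O(j^{-0.45}),\qquad\|z_j^r-M_r(t)\|=O(j^{-0.6}).\tag{14}$$
For $r=1$, this follows from (10) and (11), which give $\|W(T_j)-W(t)\|=O(j^{0.4})$ and $\|W(t)\|=O(j^{0.55})$.

For the induction step, the weights $\pi_k^r$ are bounded below and equal $1-O(k^{-0.9})$. Thus $z_j^{r+1}=\frac1j\sum_{k\le j}z_k^r+O(1/j)$. Moreover, (11) gives $\|M_r(s)\|=O(s^{-0.55})$ on $(0,1]$, so the integral over this interval is bounded. Hence $M_{r+1}(t)=\frac1j\sum_{k\le j}z_k^r+O(j^{-0.6})$, which proves (14).

Expanding the normalization now gives
$$u_j^{(r+1)}=\hat v+\tau\big(M_r(j)+O(j^{-0.6})\big).\tag{15}$$

#### Step 2: The smallest correlation

For $0<t\le t'\le\infty$, with $M_m(\infty)=0$, define
$$X(t,t')=M_m(t')-M_{m+1}(t),\qquad V(t)=M_m(t)-M_{m+1}(t).$$
We show that corresponding coordinates of these vectors have correlation at least $\rho_*=\sqrt{1-1/(2m)}$, with equality at $t'=\infty$.

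By scaling, take $t=1$ and $t'=e^s$. Work with one coordinate, in units where $\operatorname{Var}M_{m+1}(1)=1$. Let
$$p(s)=\frac1{(2m)!}\int_0^\infty(s+y)^my^me^{-y}\,dy.$$
From (13) and one integration by parts,
$$\operatorname{Cov}(M_m(e^s),M_{m+1}(1))=e^{-s}p',\qquad\operatorname{Cov}(M_m(e^s),M_m(1))=e^{-s}(p'-p'').$$

The polynomial $p$ has degree $m$, with $p(0)=1$ and
$$p^{(k+1)}(0)=\frac{m-k}{2m-k}\,p^{(k)}(0)\qquad(0\le k\le m).$$
These ratios lie in $[0,\frac12]$. Consequently $p''\ge2p'''$ and $p''\le\frac14e^{s/2}$ for $s\ge0$.

Put $\nu=\frac12-p''(0)=\frac m{2(2m-1)}\ge\frac14$. Then
$$\operatorname{Var}V=\nu,\qquad\operatorname{Var}X=1+e^{-s}(\nu-2p'),\qquad\operatorname{Cov}(X,V)=\tfrac12-e^{-s}p''\ge\tfrac14.$$
It follows that $4\operatorname{Cov}(X,V)^2-\operatorname{Var}X=e^{-s}\Phi(s)$, where
$$\Phi=2p'-4p''-\nu+4e^{-s}(p'')^2.$$
Now
$$\Phi(0)=4\nu^2-\nu\ge0,\qquad \Phi'=2(p''-2p''')(1-2e^{-s}p'')\ge0.$$
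The squared correlation is therefore at least $1/(4\nu)=\rho_*^2$, with equality at $s=\infty$.

#### Step 3: Positivity below the threshold

Suppose that $\ln n\le(2m)^{(1/2-\varepsilon)d}$. We show that, for some constant $\eta>0$, w.h.p.
$$\langle X(t,t'),V(t)\rangle\ge\eta/t\qquad\text{for all }1\le t\le n,\ t'\ge t.\tag{16}$$

Consider the compact parameter set $1\le t\le2$, $t\le t'\le\infty$. Let $\tilde X,\tilde V$ be one coordinate of $X,V$, standardized to unit variance. By Step 2, the standardizing factors are of order $\sqrt d$ throughout this set. The standardized processes are continuous, and their law does not depend on $d$.

Put $\theta=\rho_*/(1-\rho_*^2)$. At each parameter, the correlation $\rho$ is at least $\rho_*$, so
$$2\theta(1-\rho)\le\frac{2\rho_*}{1+\rho_*}<1.$$
By (F5), $\mathbb Ee^{-\theta\tilde X\tilde V}\le(2m)^{-1/2}$.

Fix a parameter, with values $\tilde X_0,\tilde V_0$. For a closed neighborhood $U$ of it, let $\omega=\sup_U(|\tilde X-\tilde X_0|+|\tilde V-\tilde V_0|)$. For any $\gamma>0$,
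$$\sup_U(-\tilde X\tilde V)\le\big[-\tilde X_0\tilde V_0+\gamma(\tilde X_0^2+\tilde V_0^2)\big]+(1+1/\gamma)\omega^2.$$
For small $\gamma$, the bracket has a finite exponential moment of order $2\theta$, since $2\theta(1-\rho)<1$. For small $U$, so does the last term, by (F4). By Cauchy–Schwarz, $\sup_Ue^{-\theta\tilde X\tilde V}$ is integrable. Shrinking $U$ and using dominated convergence, we obtain
$$\mathbb E\sup_Ue^{-\theta\tilde X\tilde V}\le(2m)^{-(1-\varepsilon)/2}.$$

Choose $\eta'>0$ with $e^{\theta\eta'}=(2m)^{\varepsilon/4}$. The $d-1$ coordinates are independent, so Markov's inequality gives
$$\Pr\Big(\inf_U\sum_{a=1}^{d-1}\tilde X_a\tilde V_a\le\eta'(d-1)\Big)\le(2m)^{-(1/2-3\varepsilon/4)(d-1)}.$$
Finitely many such neighborhoods, chosen independently of $d$, cover the parameter set. By scaling, the same bound holds for every dyadic block of $t$. A union bound over $O(1+\ln n)$ blocks proves (16).

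#### Step 4: Late keys

Write $a_k=u_k^{(\ell-1)}$ and $b_j=u_j^{(\ell)}=N(\sum_{k\le j}a_k)$. Let
$$g_j=a_j-\langle a_j,b_j\rangle b_j=a_j-b_j+\tfrac12\|a_j-b_j\|^2b_j.$$
This vector is orthogonal to $b_j$. By (14) and (15), for $k\ge j$,
$$\langle a_k,g_j\rangle=\langle a_k-b_j,g_j\rangle=\tau^2\big(\langle X(j,k),V(j)\rangle+O(j^{-1.05})\big).$$
By (16), there is a constant $J$ such that this is positive whenever $J<j\le k\le n$. Enlarging $J$, (15) also gives $\langle b_i,b_j\rangle>0$ for $i\ge j>J$.

Let $J<j\le i\le n$. The vector $b_i$ is a positive combination of $b_j,a_{j+1},\dots,a_i$, so $\langle b_i,g_j\rangle\ge0$. Removing $a_j$ from the sum that defines $b_j$ gives $b_{j-1}=\gamma b_j-\gamma'g_j$ with $\gamma'>0$. Here $\gamma<1$, because $g_j\ne0$. Hence
$$\langle b_i,b_j-b_{j-1}\rangle=(1-\gamma)\langle b_i,b_j\rangle+\gamma'\langle b_i,g_j\rangle>0.$$

#### Step 5: Early keys

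It remains to treat $2\le j\le J$, for all $i\ge j$. Put
$$\Psi_{ij}=\frac{1-\langle b_i,b_j\rangle}{\tau^2}=\frac{\|b_i-b_j\|^2}{2\tau^2}.$$

First consider the ideal input in which $c_k/\mu=1$ and the vectors $\xi_k/\sigma$ are orthonormal. Denote its Gram matrices by $G^{(l)}$ and its values of $\Psi$ by $\bar\Psi$. We use the composition rule of total positivity (Karlin, 1968).

With $\phi_j=\frac12\ln(1+\tau^2/j)$, we have $G^{(2)}_{ij}=e^{-|\phi_i-\phi_j|}$. Since $\phi_j$ is monotone and the absolute value is convex, all $2\times2$ minors of $G^{(2)}$ are nonnegative. Next,
$$G^{(l+1)}=DLG^{(l)}L^\top D,$$
where $D$ is a positive diagonal matrix and $L$ is the lower triangular matrix of ones. The $2\times2$ minors of $L$ are nonnegative. By Cauchy–Binet, so are those of $G=G^{(\ell)}$. In particular,
$$G_{i,j-1}\le G_{ij}G_{j,j-1}\qquad(i\ge j).$$
All entries of $G^{(1)}$ are at least $1/(1+\tau^2)$, and averaging followed by normalization preserves this bound. Therefore
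$$\bar\Psi_{i,j-1}-\bar\Psi_{ij}\ge\frac{\bar\Psi_{j,j-1}}{1+\tau_0^2}\qquad(i\ge j).\tag{17}$$

By (12), each $\Psi_{ij}$ is a continuous function of $\tau$, of finitely many numbers $c_k/\mu$ near $1$, and of the Gram matrix of the corresponding $\xi_k/\sigma$. It extends continuously to $\tau=0$, with value $\frac12\|z_i^{m+1}-z_j^{m+1}\|^2$.

In the ideal input, $z_j^{m+1}$ has a positive component along $\xi_j/\sigma$, while $z_{j-1}^{m+1}$ has none. So $\bar\Psi_{j,j-1}>0$ on $[0,\tau_0]$. By compactness, the right side of (17) is at least a constant $c>0$ for all $j\le J$.

Return to the random input. By (14) and (15), we can choose a constant $I\ge J$ such that $|\Psi_{ij}-\Psi_{Ij}|<c/8$ for all $i\ge I$ and $j\le J$. For the first $I$ tokens, the numbers $c_k/\mu$ and the Gram matrix of the $\xi_k/\sigma$ converge in probability to their ideal values. By uniform continuity, w.h.p. $|\Psi_{ij}-\bar\Psi_{ij}|<c/8$ for all $i,j\le I$. Hence $\Psi_{i,j-1}>\Psi_{ij}$ for all $2\le j\le J$ and all $i\ge j$.

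Together with Step 4, this proves the first limit in the theorem.

#### Step 6: A reversal above the threshold

We may take $n$ to be the least integer with $\ln n\ge(2m)^{(1/2+\varepsilon)d}$. Write $M=M_{m+1}$. For an integer $q\ge2$, let
$$\begin{aligned}D(t)&=t\big(\|M(q^2t)-M(qt)\|^2-\|M(q^2t)-M((q+1)t)\|^2\big)\\&=2t\Big\langle M(q^2t)-\frac{M(qt)+M((q+1)t)}2,\ M((q+1)t)-M(qt)\Big\rangle.\end{aligned}$$
Its law does not depend on $t$. As $q\to\infty$, the coordinate correlation of the two factors tends to that of $-M(1)=X(1,\infty)$ and $M'(1)=V(1)$. By Step 2, this limit is $\rho_*$. By (F5), we can fix $q$ and $\eta>0$ such that, for large $d$,
$$\Pr(D(t)<-3\eta)\ge(2m)^{-(1+\varepsilon)d/2}.$$

Let $\Gamma=2^{d^2}$ and $t_s=\Gamma^s$, and consider $1\le s\le s_0=\lfloor(\ln n)/d^2\rfloor$. Then $q^2t_{s_0}\le n$ and $s_0=e^{O(d)}$.

Define $D'_s$ in the same way as $D(t_s)$, but delete the range $x\le q^2t_{s-1}$ from the integrals (13). The variables $D_s'$ use disjoint increments of $W$, so they are independent. After multiplication by $\sqrt{t_s}$, each deleted part has mean square $O(\Gamma^{-1}\ln^{2m}\Gamma)$. By Cauchy–Schwarz,
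$$\mathbb E|D(t_s)-D_s'|=O(\Gamma^{-1/4}).$$

By Markov's inequality, w.h.p. $|D(t_s)-D'_s|\le\eta$ for all $s\le s_0$. It also follows that
$$\Pr(D_s'<-2\eta)\ge\tfrac12(2m)^{-(1+\varepsilon)d/2}.$$
Multiplied by $s_0$, this bound tends to infinity. By independence, w.h.p. some $t=t_s$ satisfies $D(t)<-\eta$.

For this $t$, (14) and (15) give
$$\|b_{q^2t}-b_{qt}\|^2-\|b_{q^2t}-b_{(q+1)t}\|^2=\frac{\tau^2}t\big(D(t)+O(t^{-0.05})\big)<0,$$
since $t\ge\Gamma\to\infty$. The query at position $q^2t$ therefore scores key $qt$ above the more recent key $(q+1)t$. This proves the second limit. ∎
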